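\documentclass[11pt,oneside]{amsart}
\usepackage{mathpazo,mathtools,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}

\begin{document}
\title[Nested Loops with Run-Time Strides]{Near-Optimal Tilings for Nested Loops with Power-of-Two Strides, and Near-Sharp Brascamp--Lieb Bounds for Arbitrary Strides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The communication cost of a loop nest is usually bounded from below with a H\"older--Brascamp--Lieb (HBL) inequality, and from above with a rectangular or parallelepiped tile. General results of this kind treat the coefficients in the array subscripts as constants. In many codes the coefficients are run-time strides, such as leading dimensions and dilations, and can be as large as the loop bounds.

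We study freely reorderable nests with any fixed number of loops and arrays and an arbitrary rectangular iteration space $K$, to within a factor $O(|K|^{\eps})$ for any fixed $\eps>0$. For \emph{arbitrary} integer strides, we prove that every HBL inequality on $K$ is saturated by a generalized arithmetic progression of bounded rank, and we compute in polynomial time the strongest communication lower bound that these inequalities give. When the coefficients are fixed integer combinations of boundedly many powers of one integer, as with power-of-two strides or a single arbitrary stride, we also construct in polynomial time a tile that attains this bound. Finally, we give a nest whose only strides are its own loop bounds, and whose tile-size exponent is a nonlinear rational function on an open set. The piecewise linearity conjectured by Dinh and Demmel therefore fails once strides are allowed to vary.
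\end{abstract}

\maketitle

\section{Introduction}

Much of the work in scientific computing and machine learning is done by programs of the form
\begin{equation}\label{eq:nest}
\begin{aligned}
&\text{for }0\le x_1<L_1,\ \dots,\ \text{for }0\le x_d<L_d:\\
&\qquad\text{operate on }A_1[\phi_1(x)],\dots,A_n[\phi_n(x)],
\end{aligned}
\end{equation}
where the $\phi_j$ are integer linear maps. Their cost is often dominated by the traffic between a cache of $M$ words and slow memory \cite{HK81,BCD+14}. To minimize this traffic one looks for the largest \emph{tile}, that is, the largest set of iterations whose data fit in the cache.

Christ, Demmel, Knight, Scanlon and Yelick \cite{CDK+13} bounded the tile size using H\"older--Brascamp--Lieb (HBL) inequalities. Demmel and Rusciano \cite{DR16} showed that parallelepipeds attain this bound when the $L_i$ are large. Dinh and Demmel \cite{DD20} handled arbitrary $L_i$ when the $\phi_j$ are coordinate projections. Their optimal tile is a rectangle of size $M^f$, where $f$ is piecewise linear in the numbers $\log_M L_i$. They conjectured that $f$ remains piecewise linear for non-projective nests, and asked for a general method for such nests with small bounds. Related inequalities on bounded domains, again for fixed maps, appear in \cite{Mal22}.

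All of these results treat the entries of the $\phi_j$ as constants. But a subscript such as $x+\sigma y$ usually contains a \emph{stride} $\sigma$ that is part of the input. Bounds that are tight uniformly in the strides are known for the three-array convolution nest \cite{DD18,CDD+22}. There the exponent is piecewise linear in the logarithms of the bounds and the strides together, and this was the evidence offered for the conjecture. One more array changes the picture. Consider
\begin{equation}\label{eq:four}
\text{for }0\le x,y<\sigma^k:\quad\text{operate on }A_1[x],\ A_2[y],\ A_3[x+y],\ A_4[x+\sigma y].
\end{equation}
If $\sigma$ is constant and the bounds are large, a square tile performs $\Theta(M^2)$ operations. If instead $k$ is constant and $\sigma\ge4M^4$, no parallelogram on any sublattice performs more than $M$. Yet restricting the base-$\sigma$ digits of $x$ and $y$ gives a tile with $\Omega(M^{2-1/k})$ operations (Section \ref{sec:four}). That tile is a generalized arithmetic progression with more generators than the nest has loops.

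In this paper we show that such progressions take over the role of rectangles. Let $K$ be the iteration space, and fix $d$, $n$ and $\eps>0$. The first two results below hold up to a factor $O(|K|^\eps)$, whose constant does not depend on the strides, the bounds or $M$.
\begin{enumerate}
\item \emph{For arbitrary integer maps}, the best constant in every HBL inequality on $K$ is attained by a progression of rank $O(d/\eps^2)$ (Theorem \ref{thm:main}). The strongest lower bound that these inequalities give is determined by a linear program that can be built in polynomial time (Corollary \ref{cor:lp}).
\item \emph{If the strides are powers of a common integer}, and enter the subscripts through fixed integer combinations, this lower bound is tight. For every cache size, a progression that attains it can be found in polynomial time (Theorem \ref{thm:tiling}). This covers all constant-coefficient nests, all nests with power-of-two strides, and all nests with one arbitrary stride.
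\item \emph{The exponent need not be piecewise linear.} For a nest that uses the row-major and column-major positions of matrix entries, with bounds $L_i\approx M^{\beta_i}$ that are powers of two, it equals $1+\frac{\beta_1+\beta_2}{\beta_1+2\beta_2}$ on an open set (Theorem \ref{thm:curved}).
\end{enumerate}
When the bounds are polynomial in $M$, the factor $|K|^\eps$ does not affect exponents, since $\eps$ is arbitrary. We do not claim that the bound in (1) is attained at every cache size for general strides. Result (3) refutes the conjecture of \cite{DD20} for nests whose strides are parameters; it has no bearing on nests with constant coefficients.

Result (1) is a discrete counterpart of Lieb's theorem that Gaussians saturate the Euclidean inequalities \cite{Lie90}. Its proof has two steps. We first find a near-extremal distribution whose entropy barely grows when an independent copy is added. This adapts the doubling argument of \cite{Lie90,GN14}, in the sum-and-fiber form used in \cite{GGMT25}. A Freiman-type theorem applied at this point would give a rank that grows with $|K|$. We instead count the solutions of a random linear system of constant size in two ways. Generic linear systems play a similar role for vector spaces in quiver theory \cite{CB96,GGOW18}, and the comparison uses Poisson interpolation, a device from the theory of spin glasses \cite{GT02,FL03}.

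Section \ref{sec:setup} fixes the model and Section \ref{sec:const} reviews constant strides. The lower bound is proved in Section \ref{sec:lower} and the tiling is built in Section \ref{sec:tiling}. Sections \ref{sec:ex} and \ref{sec:disc} contain the examples and a discussion.

\section{Problem Setup, Notation, and Definitions}\label{sec:setup}

Logarithms are to base $2$. Let $K=\prod_{i=1}^d\{0,\dots,L_i-1\}$ and $N=\log|K|$. We may assume that all $L_i\ge2$. Note that $|K-K|\le2^d|K|$. The arrays are distinct, and constant offsets in their subscripts play no role. ``Polynomial time'' refers to the binary length of the bounds, the coefficients and $M$, with the other parameters fixed.

We use the model of \cite{DD20}. The iterations may be executed in any order, and each needs its $n$ operands in the cache. Index computations are not charged. Let $Q(M)$ be the least number of loads, starting from an empty cache; counting stores would at most double it.

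A \emph{tile} is a nonempty $S\subseteq K$ with $|\phi_j(S)|\le M$ for all $j$. Let $T(M)$ be the largest size of a tile. Cutting each $\phi_j(S)$ into $c$ parts shows that
\begin{equation}\label{eq:cut}
T(cM)\le c^nT(M)\qquad\text{for integers }c\ge1.
\end{equation}
The following standard lemma reduces communication to tile size. Its hypothesis says that some array fills the cache.

\begin{lem}\label{lem:comm}
Let $n\le M\le\max_j|\phi_j(K)|$. Then $Q(M)\ge2^{-n-1}M|K|/T(M)$. Conversely, the translates of any tile $S$ give an execution with $O_{d,n}(NM|K|/|S|)$ loads.
\end{lem}

\begin{proof}
Every array entry that is used must be loaded, so $Q(M)\ge M$. An optimal execution therefore splits into at most $2Q(M)/M$ segments of at most $M$ loads each. A segment sees at most $2M$ words, so it performs at most $T(2M)\le2^nT(M)$ iterations.

For the converse, translate $S$ by a uniformly random element of $K-K$. This covers a given point of $K$ with probability at least $|S|/(2^d|K|)$. Hence $\lceil2^d(N+1)|K|/|S|\rceil$ independent translates cover $K$ with probability at least $1/2$. Assign each iteration to the first translate that contains it. Cut each translate into at most $(2n)^n$ pieces that use at most $\lfloor M/n\rfloor$ entries of each array. Each piece costs at most $M$ loads.
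\end{proof}

For $s\in[0,\infty)^n$ and a finite nonempty $S\subset\Z^d$, put $|s|=\sum_js_j$ and
\[
F_s(S)=\log|S|-\sum_{j=1}^ns_j\log|\phi_j(S)|,\qquad\Lambda(s)=\max_{\emptyset\ne S\subseteq K}F_s(S).
\]
Thus $2^{\Lambda(s)}$ is the best constant $c$ in the \emph{HBL inequality} $|S|\le c\prod_j|\phi_j(S)|^{s_j}$ for subsets of $K$. The best bound on the tile size that any such inequality gives is
\begin{equation}\label{eq:U}
T(M)\le U(M):=\min_{s\ge0}\,2^{\Lambda(s)}M^{|s|}.
\end{equation}
Lowering an entry $s_j>1$ to $1$ does not change $\Lambda(s)$, because $S$ can be replaced by its largest fiber under $\phi_j$. So the minimum is attained in $[0,1]^n$, and $U(2M)\le2^nU(M)$.

For a finitely supported random variable $X$ in $\Z^d$, put $F_s(X)=H(X)-\sum_js_jH(\phi_jX)$, where $H$ is Shannon entropy. If $X$ is uniform on $S$, then $F_s(S)\le F_s(X)$.

A \emph{progression of rank $r$} is a set
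\[
\{v_0+u_1v_1+\dots+u_rv_r:\ u_i\in\Z,\ 0\le u_i<n_i\},\qquad v_0,\dots,v_r\in\Z^d.
\]
The generators $v_i$ need not be independent, and the sums need not be distinct.

\section{Constant Strides}\label{sec:const}

We recall what is known for fixed maps. The basic inequality is the following. It is usually stated over $\Z$, and the form below follows by clearing denominators.

\begin{thm}[\cite{BCCT10,CDK+13}]\label{thm:hbl}
Let $\phi_1,\dots,\phi_n$ be rational linear maps on $\Q^d$, and let $s\in[0,1]^n$. Suppose that $\dim W\le\sum_js_j\dim\phi_j(W)$ for every subspace $W$ of $\Q^d$. Then $|S|\le\prod_j|\phi_j(S)|^{s_j}$ for every finite nonempty $S\subset\Q^d$.
\end{thm}

So $\Lambda(s)=0$ on a polytope of exponents. The parallelepipeds of \cite{DR16} match the best bound from this polytope, but their generators and the hidden constants depend on the entries of the $\phi_j$.

Small loop bounds make exponents outside the polytope useful. For coordinate projections, the bound of \cite{DD20} is \eqref{eq:U} with
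\[
\Lambda(s)=\sum_{i=1}^d\max\Big\{0,\ 1-\sum_{j:\,\phi_j\text{ uses }x_i}s_j\Big\}\log L_i.
\]
Two facts make this bound computable and tight. First, $\Lambda(s)$ is always attained within a short list of sets, namely the rectangles whose $i$th side is $1$ or $L_i$. Second, these sets can be mixed, because a weighted geometric mean of rectangles is a rectangle. Section \ref{sec:lower} recovers the first fact for all strides. Section \ref{sec:tiling} recovers the second for strides with a common base.

\section{The Lower Bound}\label{sec:lower}

Throughout this section the $\phi_j$ are arbitrary integer linear maps.

\subsection{Near-extremizers with small doubling}

For independent copies $X,X'$ of a random variable, let
\[
\Delta(X)=H(X+X')-H(X)=I(X+X';X').
\]

\begin{lem}\label{lem:doubling}
For every $s\ge0$ there is a random variable $X$ in $K$ with $\Delta(X)\le\sqrt{3d}\,N^{2/3}$ such that $F_s(X_0)\le F_s(X)+N^{2/3}$ for every random variable $X_0$ in $K$.
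\end{lem}

\begin{proof}
Let $X$ maximize $G(X)=F_s(X)+N^{-4/3}H(X)^2$ over the compact set of distributions on $K$. The second term lies in $[0,N^{2/3}]$, which gives the assertion about $F_s$.

Put $h=H(X)$, $\Delta=\Delta(X)$ and $Y=X+X'$. The range of $Y$ is covered by $2^d$ disjoint translates of $K$. Let $W$ record which of them contains $Y$. Then $H(W)\le d$ and
\[
H(Y\mid W)=h+\Delta-H(W),\qquad H(X\mid Y)=h-\Delta.
\]
For each $j$,
\[
H(\phi_jY\mid W)+H(\phi_jX\mid Y)\le H(\phi_jY)+H(\phi_jX\mid\phi_jY)=2H(\phi_jX).
\]
Since $h+\Delta\le2N$, we also have
\[
H(Y\mid W)^2+H(X\mid Y)^2\ge2h^2+2\Delta^2-4dN.
\]
The conditional distributions $(Y\mid W=w)$ and $(X\mid Y=y)$ live on translates of $K$, and $G$ is translation invariant. Maximality, the estimates above and the convexity of the square give
\begin{align*}
2G(X)&\ge\E_wG(Y\mid W=w)+\E_yG(X\mid Y=y)\\
&\ge2G(X)-d+N^{-4/3}(2\Delta^2-4dN).
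\end{align*}
Hence $\Delta^2\le\frac d2N^{4/3}+2dN\le3dN^{4/3}$.
\end{proof}

We use small doubling through an inequality of Kaimanovich and Vershik \cite{KV83}. If $X_1,\dots,X_l$ are independent copies of $X$ and $\phi$ is linear, then
\begin{equation}\label{eq:kv}
H\big(\phi(X_1+\dots+X_l)\big)\le H(\phi X)+l\,\Delta(X).
\end{equation}
Indeed, for $i\ge2$ the $i$th summand raises the entropy by $I(\phi(X_1+\dots+X_i);\phi X_i)$. By data processing this is at most $I(X_1+X_i;X_i)=\Delta(X)$.

\subsection{Candidate tiles from linear systems}

Fix an integer $k\ge1$, and let $\phi_0$ be the identity map of $\Z^d$. The unknown $\x=(\x_1,\dots,\x_k)$ is a $k$-tuple of vectors in $\Z^d$. For $a\in\{0,1\}^k$, write $a\cdot\x=\sum_la_l\x_l$. For $0\le j\le n$, the \emph{equation} $(j,a)$, of \emph{type} $j$, is
\[
\phi_j(a\cdot\x)=0.
\]
For a set $\Sigma$ of equations, let $Z(\Sigma)$ be its set of solutions in $(K-K)^k$, and put
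\[
z(\Sigma)=\log|Z(\Sigma)|,\qquad P(\Sigma,a)=\{a\cdot\x:\x\in Z(\Sigma)\}.
\]
The sets $P(\Sigma,a)$ are our candidates. The number of pairs $(\Sigma,a)$ depends only on $k$ and $n$.

\begin{lem}\label{lem:count}
Let $Z$ be the intersection of a subgroup of $\Z^r$ with an axis-parallel box centered at $0$, and let $f$ be a linear map on $\Z^r$. Then
\[
2^{-r}|Z|\le|f(Z)|\cdot|Z\cap\ker f|\le4^r|Z|.
\]
\end{lem}

\begin{proof}
Call the box $B$. Two points in a translate of $\frac12B$ differ by an element of $B$. So such a translate contains at most $|Z|$ points of the subgroup, and at most $|Z\cap\ker f|$ of them in any one fiber of $f$. Covering $B$ by $2^r$ translates gives the first inequality. The set $Z+(Z\cap\ker f)$ has at least $|f(Z)|\,|Z\cap\ker f|$ elements and lies in $2B$. Covering $2B$ by $4^r$ translates gives the second.
\end{proof}

In particular, for $0\le j\le n$,
\begin{equation}\label{eq:step}
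\big|z(\Sigma)-z(\Sigma\cup\{(j,a)\})-\log|\phi_j(P(\Sigma,a))|\big|\le2kd.
\end{equation}
Thus adding an equation of type $0$ measures the size of a candidate, and adding one of type $j\ge1$ measures the footprint of the same candidate in $A_j$. The next proof gradually exchanges one kind of equation for the other.

\begin{lem}\label{lem:interp}
For every $s\in[0,1]^n$ and every random variable $X$ in $K$,
\[
F_s(X)\le\max_{\Sigma,a}F_s(P(\Sigma,a))+\frac{2(N+d)}{\sqrt k}+nk\,\Delta(X)+2kd(n+1).
\]
\end{lem}

\begin{proof}
For $t=(t_0,\dots,t_n)\ge0$, form a random system $\Sigma_t$ as follows. Independently for each $j$, draw a Poisson number $p_j$ with mean $t_j$, and include $p_j$ equations of type $j$ with independent uniform vectors $a$. The function $g(t)=\E\,z(\Sigma_t)$ is smooth. Differentiating the Poisson weights gives
\[
\frac{\partial g}{\partial t_j}=\E\big[z(\Sigma_t\cup\{(j,a)\})-z(\Sigma_t)\big],
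\]
where $a$ is uniform and independent of $\Sigma_t$. Follow the path
\[
t(u)=k\big(u,(1-u)s_1,\dots,(1-u)s_n\big),\qquad0\le u\le1.
\]
By \eqref{eq:step}, $-\frac1k\frac{d}{du}g(t(u))\le\E\,F_s(P(\Sigma_{t(u)},a))+2kd(n+1)$. Integrating,
\begin{equation}\label{eq:path}
\frac{g(t(0))-g(t(1))}k\le\max_{\Sigma,a}F_s(P(\Sigma,a))+2kd(n+1).
\end{equation}
It remains to estimate the two endpoints.

\emph{The endpoint $u=1$.} All equations have type $0$. Suppose that their vectors $a$ span a space of dimension $k-c$ over $\mathbb F_2$. Their rank over $\Q$ is then at least $k-c$. So a solution is determined by $c$ suitably chosen unknowns $\x_l$, and $z\le c(N+d)$. Counting null vectors over $\mathbb F_2$ gives $\E[2^c\mid p_0]\le1+2^{k-p_0}$. By Jensen's inequality, $\E[c\mid p_0]\le1+|k-p_0|$. As $p_0$ has mean and variance $k$,
\[
g(t(1))\le(1+\sqrt k)(N+d)\le2\sqrt k\,(N+d).
\]

\emph{The endpoint $u=0$.} No equation has type $0$. Fix the system $\Sigma$. Let $\mathbf X$ consist of $k$ independent copies of $X$, and let $Y$ list the left-hand sides of the equations at $\mathbf X$. Two points of $K^k$ with the same value of $Y$ differ by an element of $Z(\Sigma)$. Together with \eqref{eq:kv}, this gives
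\[
z(\Sigma)\ge H(\mathbf X\mid Y)=kH(X)-H(Y)\ge kH(X)-\sum_{j=1}^np_j\big(H(\phi_jX)+k\Delta(X)\big).
\]
Since $\E\,p_j=ks_j\le k$, we get $g(t(0))\ge kF_s(X)-nk^2\Delta(X)$.

Substituting both estimates into \eqref{eq:path} proves the lemma.
\end{proof}

\subsection{The inequality and its linear program}

We turn the candidates into progressions by the usual discrete John argument (see \cite{TV08}), using two algorithmic results.
\begin{itemize}
\item For a rational lattice of rank $\rho$ and covolume $V$, one can compute in polynomial time a basis with $\prod_i\|v_i\|_2\le2^{\rho(\rho-1)/4}V$ \cite{LLL82}.
\item In fixed dimension, the image of the integer points of a rational polytope under an integer linear map can be counted in polynomial time \cite{BW03}.
\end{itemize}

\begin{thm}\label{thm:main}
Fix $d$, $n$ and $\eps>0$. There are a constant $C=C(d,n,\eps)$ and a polynomial-time algorithm with the following property. Given any bounds and any integer maps, the algorithm outputs a family $\cP$ of at most $C$ progressions in $K$, together with the numbers $|P|$ and $|\phi_j(P)|$. Each has rank at most $d\lceil16/\eps^2\rceil$, and one is a single point. For every $s\ge0$ there is $P\in\cP$ such that $|\phi_j(P)|=1$ whenever $s_j>1$, and
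\begin{equation}\label{eq:main}
F_s(X)\le F_s(P)+\eps N+C\qquad\text{for every random variable $X$ in $K$.}
\end{equation}
In particular, $F_s(P)\le\Lambda(s)\le F_s(P)+\eps N+C$.
\end{thm}

\begin{proof}
Let $k=\lceil16/\eps^2\rceil$ and $r=kd$. Implied constants depend only on $d$, $n$ and $\eps$.

\emph{The family.} For each $\Sigma$, compute the lattice of all its integer solutions. Rescale the coordinates so that the convex hull of $(K-K)^k$ is $[-1,1]^r$, and take a reduced basis $v_1,\dots,v_\rho$. If $\sum_iu_iv_i\in Z(\Sigma)$, then Cramer's rule and Hadamard's inequality give $|u_i|\,\|v_i\|_2\le2^{r^2}\sqrt r$. So $Z(\Sigma)$ is covered by $O(1)$ translates of
\[
Z'=\Big\{\sum_iu_iv_i:\ u_i\in\Z,\ |u_i|\,\|v_i\|_2\le\frac1{2kr}\Big\}.
\]
This set lies in $[-\frac1{2k},\frac1{2k}]^r$, and hence in $Z(\Sigma)$. In the original coordinates, $a\cdot Z'$ is therefore a progression of rank at most $r$ inside $P(\Sigma,a)$, and contains a constant fraction of it. The $i$th coordinates of its points are at most $(L_i-1)/2$ in absolute value, so a translate lies in $K$. Let $\cP$ consist of these translates, one for each pair $(\Sigma,a)$. The choice $a=0$ gives a point. For every $s\ge0$, the member belonging to $(\Sigma,a)$ has $F_s$-value at least $F_s(P(\Sigma,a))-O(1)$.

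\emph{Exponents in $[0,1]^n$.} Apply Lemma \ref{lem:interp} to the variable given by Lemma \ref{lem:doubling}. For a suitable pair $(\Sigma,a)$, every $X$ in $K$ then satisfies
\[
F_s(X)\le F_s(P(\Sigma,a))+\tfrac12\eps N+O(N^{2/3})\le F_s(P(\Sigma,a))+\eps N+O(1).
\]

\emph{Other exponents.} Let $I=\{j:s_j>1\}$ and $\bar s_j=\min(s_j,1)$. Choose $(\Sigma,a)$ for $\bar s$, and let $\Sigma'=\Sigma\cup\{(j,a):j\in I\}$. Then $P'=P(\Sigma',a)$ is a subset of $P=P(\Sigma,a)$, and $\phi_j(P')=\{0\}$ for $j\in I$. The systems $\Sigma$ and $\Sigma'$ become equivalent when $(0,a)$ is added. So \eqref{eq:step} and Lemma \ref{lem:count} give
\[
\log|P|-\log|P'|\le z(\Sigma)-z(\Sigma')+O(1)\le\sum_{j\in I}\log|\phi_j(P)|+O(1).
\]
Hence $F_s(P')\ge F_{\bar s}(P)-O(1)$. Since $F_s(X)\le F_{\bar s}(X)$, the member of $\cP$ belonging to $(\Sigma',a)$ is as required.
\end{proof}

The progression $P$ in \eqref{eq:main} is a nearly optimal tile for its own buffer sizes, whatever the strides. Indeed, if $S\subseteq K$ and $|\phi_j(S)|\le|\phi_j(P)|$ for all $j$, then $|S|\le2^C|K|^\eps|P|$.

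For a prescribed cache size, put $m=\lfloor\log M\rfloor$ and consider the linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
\max\ &\sum_{P\in\cP}y_P\lfloor\log|P|\rfloor\quad\text{s.t.}\\
&\sum_{P\in\cP}y_P\lceil\log|\phi_j(P)|\rceil\le m\quad(1\le j\le n),\qquad\sum_{P\in\cP}y_P=1,\qquad y\ge0.
\end{aligned}
\end{equation}
It is feasible because $\cP$ contains a point.

\begin{cor}\label{cor:lp}
For arbitrary strides and bounds, the value $V$ of \eqref{eq:lp} is computable in polynomial time and satisfies $2^V\le U(M)\le O_{d,n,\eps}(|K|^\eps2^V)$. If $n\le M\le\max_j|\phi_j(K)|$, then $Q(M)=\Omega_{d,n,\eps}(M|K|^{1-\eps}/2^V)$.
\end{cor}

\begin{proof}
Let $\tilde F_s(P)$ be $F_s(P)$ with its logarithms rounded as in \eqref{eq:lp}. By duality,
\[
V=\min_{s\ge0}\Big(m|s|+\max_{P\in\cP}\tilde F_s(P)\Big).
\]
Always $\tilde F_s(P)\le\Lambda(s)$. For the progression in \eqref{eq:main} we have $\tilde F_s(P)\ge F_s(P)-n-1$, because the terms with $s_j>1$ vanish. Hence $V\le\log U(2^m)\le V+\eps N+O(1)$. Now use $U(2^m)\le U(M)\le2^nU(2^m)$ and Lemma \ref{lem:comm}.
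\end{proof}

\section{Tiling Construction}\label{sec:tiling}

A solution of \eqref{eq:lp} is a mixture of progressions, and we need a single tile. We will split the nest into many small independent factors and choose a progression in each one.

Say that the strides have a \emph{common base}, with parameters $w,\Gamma\ge1$, if
\begin{equation}\label{eq:base}
\phi_j=\sum_{l=1}^wb^{\alpha_l}C_{j,l}\qquad(1\le j\le n),
\end{equation}
where $b\ge2$ and $\alpha_l\ge0$ are integers, and the $C_{j,l}$ are integer matrices with entries at most $\Gamma$ in absolute value. We fix $w$ and $\Gamma$. The representation \eqref{eq:base} is part of the input, and \emph{$b$ and the $\alpha_l$ are unrestricted}. For example, suppose that the coefficients are fixed integer polynomials in some run-time parameters. Then \eqref{eq:base} holds if the parameters are all powers of two, and also if there is only one parameter.

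\begin{lem}\label{lem:split}
Fix $d$, $w$, $\Gamma$ and $0<\gamma\le1$. There is a constant $C$ such that, for any nest \eqref{eq:base} with $N\ge C$, one can compute in polynomial time boxes $K_\nu\subset\Z^{d_\nu}$ and linear maps $E_\nu:\Z^{d_\nu}\to\Z^d$, for $1\le\nu\le J$, with the following properties. Write $\hat K=\prod_\nu K_\nu$ and $E(v)=\sum_\nu E_\nu v_\nu$.
\begin{enumerate}
\item[(a)] $J\le C$, $d_\nu\le C$ and $\log|K_\nu|\le\gamma N$.
\item[(b)] $E$ maps $\hat K$ injectively into $K$, and $\log|\hat K|\ge(1-\gamma)N$.
\item[(c)] If $v,v'\in\hat K$ and $\phi_jE(v)=\phi_jE(v')$, then $\phi_jE_\nu v_\nu=\phi_jE_\nu v'_\nu$ for every $\nu$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $D=\lceil\log_b|K|\rceil$. Let $D_0$ be a sufficiently large constant depending on $d,w,\Gamma,\gamma$.

\emph{Case 1: $D\ge D_0$.} Put $J=\lceil16d/\gamma\rceil$ and $\eta=J^{-2}$. By Dirichlet's theorem there is an integer $1\le q\le J^{2w}$ such that, with $\theta=q/D$, every $\theta\alpha_l$ is within $\eta$ of an integer. Consider the base-$b$ digits of $x_i$ in positions $0\le t<\lfloor\log_bL_i\rfloor$. There are at least $D-d-1$ of them over all loops. Give the digit in position $t$ to factor $\nu$ if the fractional part of $\theta t$ lies in
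\[
\Big[\frac{\nu-1}J+2\eta,\ \frac\nu J-2\eta\Big].
\]
Set all other digits to zero.

Since $0\le\theta t<q$, a factor receives from each loop at most $q$ runs of consecutive digits, each of length at most $D/(qJ)+1$. Each run becomes one coordinate of $K_\nu$, and $E_\nu$ puts it back in its place. So $d_\nu\le dq$, and a factor has at most $d(D/J+q)$ digits. Factors with no digits are dropped. For an unassigned position, $\theta t$ is within $2\eta$ of one of $qJ+1$ multiples of $1/J$. Each loop thus has at most
\[
(qJ+1)(4\eta D/q+1)\le8D/J+2qJ
\]
unassigned positions. For large $D_0$ this proves (a) and (b).

For (c), expand a coordinate of $\phi_j(E(v)-E(v'))$ as $\sum_uc_ub^u$, without carrying. Then $|c_u|\le wd\Gamma(b-1)$. A digit of factor $\nu$ contributes only to positions $u=t+\alpha_l$ with
\[
\theta u\in h+\Big[\frac{\nu-1}J+\eta,\ \frac\nu J-\eta\Big]\qquad\text{for some }h\in\Z.
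\]
Call the set of such $u$, for given $h$ and $\nu$, a window. Distinct windows are at distance at least $g=\lceil2\eta D/q\rceil$. For large $D_0$ we have $b^{g-1}\ge wd\Gamma$.

Suppose that some window has a nonzero sum. Take the lowest such window, and let $u^*$ be its top position. Its sum is smaller than $wd\Gamma b^{u^*+1}\le b^{u^*+g}$ in absolute value, while all higher terms are divisible by $b^{u^*+g}$. So the total is nonzero. Hence a zero total forces a zero sum in every window, and therefore in every factor.

\emph{Case 2: $D<D_0$.} We make each digit a loop, as was done for convolutions in \cite{DD18}. Let $\ell_i=\lfloor\log_bL_i\rfloor$. Put $n_{i,t}=b$ for $t<\ell_i$, and $n_{i,\ell_i}=\lfloor L_i/b^{\ell_i}\rfloor$. Let $K'$ be the box of digit vectors with $0\le x_{i,t}<n_{i,t}/(wd\Gamma)$, omitting coordinates that can only be zero. The map $E'$ given by $x_i=\sum_tx_{i,t}b^t$ embeds $K'$ in $K$. The dimension of $K'$ is bounded, and $\log|K'|\ge N-O(1)$.

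Let $\Phi_j$ list the coefficients of the powers of $b$ in $\phi_jE'$, without carrying. This is a linear map with entries at most $w\Gamma$ in absolute value, and it determines $\phi_jE'$. On $K'-K'$ these coefficients are smaller than $b$ in absolute value, so $\phi_jE'$ also determines $\Phi_j$ on $K'$. The nest $(K',\Phi_j)$ has the form \eqref{eq:base} with the single stride $2^0$. For large $N$, Case 1 applies to it with base $2$ and accuracy $\gamma/2$. Composing the resulting maps with $E'$ gives (a)--(c).
\end{proof}

\begin{thm}\label{thm:tiling}
Fix $d$, $n$, $w$, $\Gamma$ and $\eps>0$. There is a constant $C$ with the following property. For every nest \eqref{eq:base}, all loop bounds and every integer $M\ge1$, one can compute in polynomial time a progression $P\subseteq K$ of rank at most $C$ with
\[
|\phi_j(P)|\le M\quad(1\le j\le n),\qquad|P|\ge\frac{U(M)}{C|K|^\eps}\ge\frac{T(M)}{C|K|^\eps}.
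\]
If $n\le M\le\max_j|\phi_j(K)|$, then
\[
2^{-n-1}\,\frac{M|K|}{U(M)}\ \le\ Q(M)\ \le\ C|K|^\eps\,\frac{M|K|}{U(M)},
\]
and the upper bound is achieved by translates of $P$.
\end{thm}

\begin{proof}
Assume $\eps\le1$, and let $\gamma=\eps/(2n+4)$. If $N$ is below the constant of Lemma \ref{lem:split}, a single point will do, since $U(M)\le|K|$. Otherwise take the factors given by that lemma. Apply Theorem \ref{thm:main}, with accuracy $\gamma$, to each box $K_\nu$ with the maps $\phi_jE_\nu$. This gives families $\cP_\nu$. On $K_\nu$, the symbols $F_s$ and $\tilde F_s$ refer to these maps.

We first bound $\Lambda$ factor by factor. Let $S\subseteq K$ be nonempty. Averaging over $K-K$ and using (b), some translate of $E(\hat K)$ contains at least $2^{-\gamma N-d}|S|$ points of $S$. Let $X=(X_1,\dots,X_J)$ be uniform on the corresponding subset of $\hat K$. The chain rule and (c) give
\[
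H(X)=\sum_\nu H(X_\nu\mid X_{<\nu}),\qquad\log|\phi_j(S)|\ge H(\phi_jEX)\ge\sum_\nu H(\phi_jE_\nu X_\nu\mid X_{<\nu}).
\]
Apply \eqref{eq:main} to the conditional distributions of each $X_\nu$, and round as in Corollary \ref{cor:lp}. Since $\sum_\nu\log|K_\nu|\le N$, we obtain, uniformly in $s\ge0$,
\begin{equation}\label{eq:sum}
\Lambda(s)\le\sum_\nu\max_{P\in\cP_\nu}\tilde F_s(P)+2\gamma N+O(1).
\end{equation}

With $m=\lfloor\log M\rfloor$, now solve
\begin{equation}\label{eq:lp2}
\begin{aligned}
\max\ &\sum_\nu\sum_{P\in\cP_\nu}y_{\nu,P}\lfloor\log|P|\rfloor\quad\text{s.t.}\\
&\sum_\nu\sum_{P\in\cP_\nu}y_{\nu,P}\lceil\log|\phi_jE_\nu(P)|\rceil\le m\quad(1\le j\le n),\\
&\sum_{P\in\cP_\nu}y_{\nu,P}=1\quad(1\le\nu\le J),\qquad y\ge0.
\end{aligned}
\end{equation}
By duality and \eqref{eq:sum}, its value is
\[
V=\min_{s\ge0}\Big(m|s|+\sum_\nu\max_{P\in\cP_\nu}\tilde F_s(P)\Big)\ge\log U(M)-2\gamma N-O(1).
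\]

We round as in the Shapley--Folkman lemma \cite{Sta69}. An optimal vertex of \eqref{eq:lp2} has at most $J+n$ nonzero variables, so at most $n$ factors use more than one progression. In those factors let $P_\nu$ be a single point. In the others let $P_\nu$ be the progression selected. Then $P=\sum_\nu E_\nu(P_\nu)$ is a progression of bounded rank in $K$, and $|\phi_j(P)|\le2^m\le M$. By (a) and (b),
\[
\log|P|\ge V-n\gamma N\ge\log U(M)-\tfrac12\eps N-O(1).
\]
The bounds on $Q(M)$ follow from Lemma \ref{lem:comm}, since $N=O(|K|^{\eps/2})$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{One stride: parallelograms do not suffice}\label{sec:four}

We verify the claims about \eqref{eq:four}, for fixed $k\ge2$ and $\sigma\ge4M^4$. Let $P$ be a tile that is a progression with independent generators $v_1,v_2$ and side lengths $n_1,n_2$. The first two arrays give $n_1n_2=|P|\le M^2$.

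Suppose that $|P|>M$. Then each $\phi_j$ has a nonzero kernel vector $w_j\in P-P$. Let $[ij]$ be the determinant of $w_i,w_j$ in the basis $v_1,v_2$. For $i\ne j$ it is a nonzero integer of absolute value less than $2n_1n_2$. The cross-ratio $[14][23]/([13][24])$ depends only on the four kernels. These are spanned by $(0,1)$, $(1,0)$, $(1,-1)$ and $(\sigma,-1)$, so the cross-ratio is $\sigma$. This gives $\sigma<4M^4$, a contradiction.

In contrast, let $x=\sum_{t<k}x_t\sigma^t$ and $y=\sum_{t<k-1}y_t\sigma^t$, with all digits below $\omega=\lfloor M^{1/k}/2\rfloor$. Each subscript takes at most $(2\omega)^k\le M$ values, and there are $\omega^{2k-1}=\Omega(M^{2-1/k})$ iterations. Digit sets of this kind are familiar from sums of dilates \cite{KL06}.

\subsection{Row-major and column-major positions: a nonlinear exponent}

An entry $x=(x_1,x_2)$ of an $L_1\times L_2$ matrix has positions $\col(x)=x_1+L_1x_2$ and $\row(x)=L_2x_1+x_2$ in the two usual layouts. Consider the nest with five loops and seven arrays
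\begin{equation}\label{eq:seven}
\begin{aligned}
&\text{for }0\le x_1,y_1<L_1,\quad0\le x_2,y_2<L_2,\quad0\le h<L_3:\\
&\qquad\text{operate on }A_{1,2}[\col(x)\pm\col(y),h],\ \ A_{3,4}[\col(x)\pm\row(y),h],\\
&\qquad\hphantom{\text{operate on }}A_{5,6}[\row(x)\pm\col(y),h],\ \ A_7[x_2,y_1,y_2].
\end{aligned}
\end{equation}
For bounds that are powers of two, passing from $\col$ to $\row$ rotates the bits. The first six arrays reward a tile that varies all bits equally. The ratio of the two word lengths then enters through $A_7$. The following lemma makes this precise.

\begin{lem}\label{lem:rank}
Let $p,\ell$ be coprime positive integers with $8p\le\ell$. Index the coordinates of $\Q^\ell$ by $0,\dots,\ell-1$, modulo $\ell$, and let $(\rho\xi)_t=c_t\xi_{t+p}$ with nonzero rationals $c_t$. Let $\Phi_1,\dots,\Phi_6$ send $(\xi,\xi')\in\Q^{2\ell}$ to $\xi\pm\xi'$, $\xi\pm\rho\xi'$ and $\rho\xi\pm\xi'$. Let $\Psi$ delete the coordinates $\xi_0,\dots,\xi_{p-1}$. Then every subspace $W$ satisfies
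\[
\dim W\le\frac16\sum_{j=1}^6\dim\Phi_j(W)+\frac\ell{2\ell-p}\dim\Psi(W).
\]
\end{lem}

\begin{proof}
The left side minus the right side is supermodular in $W$, so its maximizers are closed under sums. It is also invariant under $(\xi,\xi')\mapsto(\xi,-\xi')$. Some maximizer is therefore invariant under this map, and we may assume that $W=V\times V'$.

Order the $\ell$ coordinates uniformly at random. Call $t$ a pivot of a subspace if some vector in it has its first nonzero entry at $t$. The number of pivots is the dimension, and enlarging the subspace preserves pivots. Let $v_t$ and $v'_t$ be the probabilities that $t$ is a pivot of $V$ and of $V'$. (This averaging is in the spirit of \cite{Bar08}.) The corresponding probabilities for $\rho V$ and $\rho V'$ are $v_{t+p}$ and $v'_{t+p}$.

Place the numbers $v_t,v'_t$ on the vertices of the cubic graph with edges $v_tv'_t$, $v_tv'_{t+p}$ and $v_{t+p}v'_t$. Let $\mu=\dim W$ be their sum. Let $\partial$ be the sum of the absolute differences along the edges, and let $\pi=\sum_{t<p}v_t$. We have $\dim(V+V')\ge\sum_t\max(v_t,v'_t)$, and similarly for $V+\rho V'$ and $\rho V+V'$. The vectors of $V$ supported on $\{t<p\}$ form a space of dimension at most $\pi$. Therefore
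\[
\frac16\sum_j\dim\Phi_j(W)\ge\frac\mu2+\frac\partial6,\qquad\dim\Psi(W)\ge\mu-\pi.
\]
Put $\delta=p/(2\ell)\le1/16$, so that $\ell/(2\ell-p)=1/(2-2\delta)$. It now suffices to prove
\begin{equation}\label{eq:ladder}
\pi\le\delta\mu+\tfrac13(1-\delta)\,\partial.
\end{equation}
By integrating over level sets, we may assume that the numbers form the indicator of a vertex set $Y$. Then $\partial$ counts the edges leaving $Y$.

Call $\{v_t,v'_t\}$ a column. In the cyclic order $t=0,p,2p,\dots$, every edge lies within a column or joins consecutive columns. Let $\chi$ count the columns that contain exactly one vertex of $Y$, so that $\chi\le\partial$. If $Y$ meets every column, then $\pi\le p=\delta(\mu+\chi)$, and \eqref{eq:ladder} holds.

Otherwise, $\pi$, $\mu$ and $\partial$ are additive over the maximal runs of consecutive columns that meet $Y$. So assume that there is one run, of $\lambda$ columns. At most $\lceil\lambda p/\ell\rceil$ of these have $t<p$, and hence
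\[
\pi\le2\delta\lambda+1=\delta(\mu+\chi)+1.
\]
If $Y$ is a single vertex, then $\pi\le1$, $\mu=1$ and $\partial=3$, so \eqref{eq:ladder} holds. If $Y$ is one full column, then $\partial=4$. If $\lambda\ge2$, at least two edges leave $Y$ from each end column, so $\partial\ge4$. In the last two cases, $\delta\chi+1\le(\delta+\frac14)\partial\le\frac13(1-\delta)\partial$.
\end{proof}

\begin{thm}\label{thm:curved}
Fix real numbers with $0<7\beta_1<\beta_2$, $\beta_1+2\beta_2>1$ and $\beta_3>1/2$. Let $L_i=2^{\lfloor\beta_i\log M\rfloor}$ in \eqref{eq:seven}. As $M\to\infty$,
\[
T(M)=M^{1+\kappa+o(1)}\quad\text{and}\quad Q(M)=\frac{|K|}{M^{\kappa+o(1)}},\qquad\text{where }\kappa=\frac{\beta_1+\beta_2}{\beta_1+2\beta_2}.
\]
In particular, the exponent is not affine on any nonempty open subset of this region.
\end{thm}

\begin{proof}
Fix a large integer $R$. By Dirichlet's theorem there are coprime integers $p$ and $1\le\ell\le R$ with $|\ell\beta_1/(\beta_1+\beta_2)-p|\le1/R$. For large $R$ we have $1\le p\le\ell/8$, and $\kappa'=\ell/(2\ell-p)$ equals $\kappa+O(1/R)$. Let $M$ be large in terms of $R$. The symbols $\lesssim$ and $\gtrsim$ hide factors $M^{O(1/R)}$, with constants depending only on the $\beta_i$.

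Put $g=\lfloor(\beta_1+\beta_2)\log M/\ell\rfloor$, $B=2^g$ and $e=\lceil2g/R\rceil$, so that $2^{e\ell}\lesssim1$. Then $L_1=\tau_1B^p$ and $L_2=\tau_2B^{\ell-p}$, where $\tau_1,\tau_2$ are powers of two between $2^{-e}$ and $2^e$. Write $x_1$ with $p$ digits and $x_2$ with $\ell-p$ digits in base $B$, letting the top digits range below $\tau_1B$ and $\tau_2B$. Let $\xi$ list the digits of $x_1$, followed by $\tau_1$ times the digits of $x_2$. Let $\rho\xi$ list the digits of $x_2$, followed by $\tau_2$ times those of $x_1$. Then $\rho$ is as in Lemma \ref{lem:rank}, and
\[
\col(x)=\sum_t\xi_tB^t,\qquad\row(x)=\sum_t(\rho\xi)_tB^t.
\]
Define $\xi'$ from $y$ in the same way.

\emph{Upper bound.} The entries of a vector $v=\Phi_j(\xi,\xi')$ lie in $2^{-e}\Z$ and are at most $2^{2e+1}B$ in absolute value. Given $\sum_tv_tB^t$ and the earlier entries, the integer $2^ev_t$ is determined modulo $B$. So each value of a subscript comes from at most $(2^{3e+2}+1)^\ell\lesssim1$ vectors $v$.

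Let $S$ be a tile, and let $S_h\subset\Q^{2\ell}$ be the set of pairs $(\xi,\xi')$ in its slice at $h$. Then $\sum_h|\Phi_j(S_h)|\lesssim M$ and $|\Psi(S_h)|\le M$. Theorem \ref{thm:hbl}, Lemma \ref{lem:rank} and the arithmetic--geometric mean inequality give
\[
|S|=\sum_h|S_h|\le M^{\kappa'}\sum_h\prod_{j=1}^6|\Phi_j(S_h)|^{1/6}\lesssim M^{1+\kappa'}.
\]

\emph{Lower bound.} Restrict all $2\ell$ digits to be below $\omega=\lfloor M^{1/(2\ell-p)}\rfloor$, and restrict $h$ to be below $\lfloor M/\omega^\ell\rfloor$. This set lies in $K$. Indeed, $\kappa<\beta_1+\beta_2$ gives $\omega\le2^{-e}B$ for large $R$, and $1-\kappa'<1/2<\beta_3$. The set has $\gtrsim M^{1+\kappa'}$ points. It uses $\omega^{2\ell-p}\le M$ entries of $A_7$, and at most $(2^{2e+3}\omega)^\ell M/\omega^\ell\lesssim M$ entries of each other array. By \eqref{eq:cut}, $T(M)\gtrsim M^{1+\kappa'}$.

Letting $R\to\infty$ gives the formula for $T(M)$. The array $A_7$ has $L_1L_2^2>M$ entries, so Lemma \ref{lem:comm} gives the formula for $Q(M)$.
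\end{proof}

\section{Discussion and Future Work}\label{sec:disc}

For strides with a common base, we have determined the communication cost to within $O(|K|^\eps)$, for any fixed number of loops and arrays and all loop bounds. The scheme of \cite{DD20}, in which one linear program yields both the bound and the tile, carries over with progressions in place of rectangles. What is lost is a piecewise linear closed form. Concavity survives: $\log U(M)$ is a minimum of affine functions of $\log M$, so for these nests $\log T(M)$ is within $\eps N+O(1)$ of a concave function of $\log M$.

For general strides, Theorem \ref{thm:main} determines what HBL inequalities can prove and gives nearly optimal tiles for particular buffer sizes. It does not determine $T(M)$ at every $M$, because Lemma \ref{lem:split} needs a common base. The main question we leave is whether, for all strides and all $M$, some progression of rank bounded in terms of $d$, $n$ and $\eps$ is within $O(|K|^\eps)$ of the largest tile.

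The results are asymptotic. The family $\cP$ is doubly exponential in $1/\eps^2$, and the factor $|K|^\eps$ is weaker than the constant factors known for projections and convolutions. The proof of Lemma \ref{lem:interp} only uses an average over random systems, which suggests sampling the candidates instead of listing them. A compiler would also need an explicit enumeration of the translates in Lemma \ref{lem:comm}, and a treatment of dependencies between iterations.

\end{document}
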